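\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SG}{SG}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{An Asymptotically Lossless Two-Bit Covariance Estimator\\ with Optimal Quantization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen and Ng showed that two bits per entry suffice to estimate a covariance matrix, without tuning, at the rate of the sample covariance up to logarithmic factors. Their dithers are independent, so quantization adds an error of order at least $n^{-1/2}$, as large as the sampling error. We remove this cost while keeping their alphabet, their scales $\Lambda=\diag(\lambda_j)$ and their formula for the estimator. For \emph{every} set of $n\ge Cd\log^3(2d)$ samples in $\R^d$, a polynomial-time algorithm finds a two-bit rounding for which the estimator differs from the sample covariance by at most $\lambda_h\lambda_j/n$ in entry $(h,j)$, and by $O(\|\Lambda\|_{op}\|\Lambda\|_F/n)$ in operator norm. Both bounds are optimal for every choice of scales, and the sample size is optimal up to a factor $\log^2d$. For arbitrary $d$ we prove a dimension-free bound. It implies that, for Gaussian samples of effective rank $o(n/\log^8n)$, the ratio between the risks of the two-bit estimator and the sample covariance tends to one. We also give an online scheme with quantization error of order $1/n$, up to logarithms, in which every dither vector keeps the usual triangular law.
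\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ zero-mean random vectors in $\R^d$ with covariance matrix $\Sigma$. The standard estimator of $\Sigma$ is the sample covariance $\hS=\frac1n\sum_iX_iX_i^\top$. This paper determines how much of $\hS$ must be lost when the samples are stored with two bits per entry.

We use the format of Chen and Ng \cite{CN}. Coordinate $j$ has a scale $\lambda_j>0$ with $|X_{ij}|\le\lambda_j$ for all $i$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. The parameter-free choice is $\lambda_j=\max_i|X_{ij}|$; coordinates that vanish identically are ignored.

\begin{definition}\label{def}
A \emph{two-bit rounding} of $X_1,\dots,X_n$ is a sequence $\dot X_1,\dots,\dot X_n\in\R^d$ such that
\[
\dot X_{ij}\in\Big\{\pm\frac{\lambda_j}2,\pm\frac{3\lambda_j}2\Big\}
\quad\text{and}\quad|\dot X_{ij}-X_{ij}|\le\frac{3\lambda_j}2\qquad\text{for all }i,j.
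\]
Its covariance estimator is
\begin{equation}\label{est}
\tS=\frac1n\sum_{i=1}^n\dot X_i\dot X_i^\top-\frac14\Lambda^2,
\end{equation}
and its \emph{quantization error} is $\tS-\hS$.
\end{definition}

Let $\mathcal Q$ map a real number to the nearest point of $\{\pm\frac12,\pm\frac32\}$. Up to ties, two-bit roundings are exactly the arrays
\begin{equation}\label{dith}
\dot X_{ij}=\lambda_j\mathcal Q(X_{ij}/\lambda_j+\tau_{ij})\qquad\text{with dithers }\tau_{ij}\in[-1,1].
\end{equation}
The question is therefore how well the dithers can be chosen.

\subsection{Related Works}
Dirksen, Maly and Rauhut \cite{DMR} gave the first non-asymptotic guarantee for estimating a sub-Gaussian covariance matrix from two bits per entry. Data-driven scales were introduced in \cite{DM}. Triangular dithers, which have density $1-|\tau|$ on $[-1,1]$ and go back to the classical theory \cite{GS}, were brought to covariance estimation in \cite{CNW}. The closest work to ours is \cite{CN}, whose bound depends on the effective rank $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|_{op}$.

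\begin{theorem}[{\cite[Thm.~5]{CN}}]\label{thm:CN}
Suppose that $\|\langle X_i,v\rangle\|_{\psi_2}\le K\|\langle X_i,v\rangle\|_{L^2}$ for all $v$, and that $n\gtrsim_K\log(nd)$. Use $\lambda_j=\max_i|X_{ij}|$ and independent triangular dithers in \eqref{dith}. With probability at least $1-10(nd)^{-10}-10e^{-10r(\Sigma)}$,
\[
\|\tS-\Sigma\|_{op}\lesssim K^2\|\Sigma\|_{op}\bigg(\sqrt{\frac{r(\Sigma)\log^2(nd)}n}+\frac{r(\Sigma)\log^2(nd)}n\bigg).
\]
\end{theorem}

For comparison, Gaussian samples satisfy \cite[Thm.~4]{KL}
\begin{equation}\label{KL}
\E\|\hS-\Sigma\|_{op}\asymp\|\Sigma\|_{op}\Big(\sqrt{r(\Sigma)/n}+r(\Sigma)/n\Big).
\end{equation}
More recently, Hill and Slawski \cite{HS} computed the efficiency lost by least squares under independent dithering, and showed that the leading factor of this loss is inherent in their protocol. Ordentlich and Polyanskiy \cite{OP} found the rate-distortion function for a product of two separately encoded Gaussian matrices. In our normalization their error has order $n^{-1/2}$ per entry.

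Dependent rounding errors have long been used to beat independent ones, for example in Sigma-Delta quantization \cite{DD} and in the compression of neural networks \cite{GPTQ,DQ}. For fixed $d$, discrepancy theory already gives an error of order $1/n$ in our problem. When $\Lambda=I$, the B\'ar\'any--Grinberg theorem \cite{BG} yields $O(d^3/n)$. Modern vector balancing \cite{BDGL,ALS} reduces this to about $d/n$, as we show in Section~\ref{sec:on}. The optimum turns out to be $\sqrt d/n$, and we reach it by a different construction.

\subsection{The Downside of Independent Dithering}
With independent triangular dithers, $\dot X_{ij}$ has mean $X_{ij}$ and variance $\lambda_j^2/4$ given the data. Hence, for $h\ne j$,
\[
\E\big[(\tS_{hj}-\hS_{hj})^2\mid X_1,\dots,X_n\big]
=\frac1n\Big(\frac{\lambda_h^2\lambda_j^2}{16}+\frac{\lambda_h^2\hS_{jj}+\lambda_j^2\hS_{hh}}4\Big).
\]
For a fixed Gaussian law, $\lambda_j^2\sim2\Sigma_{jj}\log n$, so the efficiency of $\tS_{hj}$ relative to $\hS_{hj}$ tends to zero. The experiments in \cite{CN} reduce the loss to about a factor of two by shrinking the scales. However, Theorem~\ref{thm:low}(iii) below shows that a worst-case quantization error of order $n^{-1/2}$ remains in any scheme that encodes the coordinates separately.

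\subsection{Our Contributions}
We couple the dithers and change nothing else. Our main result, Theorem~\ref{thm:main}, makes no assumption on the data. For $n\ge Cd\log^3(2d)$ it produces a two-bit rounding with
\begin{equation}\label{head}
|\tS_{hj}-\hS_{hj}|\le\frac{\lambda_h\lambda_j}n\quad\text{for all }h,j,
\qquad
\|\tS-\hS\|_{op}\lesssim\frac{\|\Lambda\|_{op}\|\Lambda\|_F}n.
\end{equation}
Thus rounding all $nd$ entries changes each entry of $\hS$ by no more than one sample can contribute to it. Theorem~\ref{thm:low} shows that \eqref{head} is optimal. When $d$ is larger, our upper and lower bounds acquire the same two tail terms, up to logarithms. Corollary~\ref{cor} deduces that the two-bit estimator has the risk of the sample covariance with leading constant one, and the same limit law.

The main new ingredient is an algorithm that finds $k$ sign vectors of length $O(k\log^2k)$ with \emph{exactly} prescribed inner products. The vectors have nested supports, so the constraints can be settled one at a time.

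\paragraph{Notations.} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant. For matrices, $\|\cdot\|=\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. Let $\|\zeta\|_{\psi_2}=\inf\{t>0:\E e^{\zeta^2/t^2}\le2\}$. For a random vector, not necessarily centered, $\|\eta\|_{\psi_2}=\sup_{\|\theta\|_2=1}\|\langle\theta,\eta\rangle\|_{\psi_2}$. We write $\eta\in\SG(\sigma)$ if $\E e^{\langle\theta,\eta\rangle}\le e^{\sigma^2\|\theta\|_2^2/2}$ for all $\theta$; this implies $\|\eta\|_{\psi_2}\lesssim\sigma$. Coordinates are ordered so that $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j=0$ for $j>d$. Running times count operations on real numbers, with standard linear algebra routines treated as exact.

\paragraph{Overview.} Section~\ref{sec:on} presents the online scheme. Section~\ref{sec:main} states the main theorem, the lower bounds and the statistical consequences. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:end} discusses what remains open. The other proofs are in Appendices A--C.

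\section{An Online Estimator with Coupled Triangular Dithers}\label{sec:on}
\subsection{Preliminaries}
For $x\in[0,1]$ and a triangular dither $\tau$, the variable $\mathcal Q(x+\tau)$ takes the values
\begin{equation}\label{law}
-\tfrac12,\ \tfrac12,\ \tfrac32\qquad\text{with probabilities}\qquad
\tfrac12(1-x)^2,\quad\tfrac12+x(1-x),\quad\tfrac12x^2.
\end{equation}
Its mean is $x$ and its second moment is $x^2+\frac14$. Negative $x$ are handled by symmetry. In Section~\ref{sec:proof} we will use that \eqref{law} is a probability law with these two moments for all $x\in[-\frac13,\frac43]$.

The next two lemmas are proved in Appendix A. The first is a standard net argument. The second is a form of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}.

\begin{lem}\label{lem:net}
Let $\eta_1,\dots,\eta_p$ be an adapted sequence of random vectors in a fixed $D$-dimensional Euclidean space, with $\|\eta_j\|_{\psi_2}\le\sigma$ conditionally on the past. For $w\in\R^p$ and $u\ge0$, with probability at least $1-e^{-u}$,
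\[
\big\|[w_1\eta_1,\dots,w_p\eta_p]\big\|\lesssim\sigma\big(\|w\|_2+\|w\|_\infty\sqrt{D+u}\big).
\]
\end{lem}

\begin{lem}\label{lem:walk}
Fix $\beta\ge1$ and vectors $v_1,\dots,v_n$ of norm at most one. Put $w_0=0$ and $w_i=w_{i-1}+\eps_iv_i$, where the sign $\eps_i$ has conditional mean $-\langle w_{i-1},v_i\rangle/\beta$, clipped to $[-1,1]$. Then each $\eps_i$ is marginally uniform. Moreover, there are coupled vectors $\hat w_t\in\SG(\sqrt\beta)$ such that $w_t=\hat w_t$ for all $t\le n$ with probability at least $1-2ne^{-\beta/2}$.
\end{lem}

\subsection{The Online Estimator}
In this section $n$ and $\Lambda$ are known in advance. Put $x_{ij}=X_{ij}/\lambda_j$, $L=\log(2nd)$ and $\beta=\lceil CL\rceil$ with $C$ large. We take $\tau_{ij}=F^{-1}(U_{ij})$, where $F$ is the triangular distribution function. The number $U_{ij}\in(0,1)$ is chosen one binary digit at a time, in the spirit of \cite{LSV}.

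Write $q_{ij}(u)=\mathcal Q(x_{ij}+F^{-1}(u))$ and $\xi_{ij}=q_{ij}(U_{ij})-x_{ij}$. When $X_i$ arrives, we process $j=1,\dots,d$ in order and form
\begin{align*}
a_{ij}&=\|\Lambda\|_F^{-1}\big(\lambda_1x_{i1},\dots,\lambda_dx_{id},\ \lambda_1\xi_{i1},\dots,\lambda_{j-1}\xi_{i,j-1},0,\dots,0\big)\in\R^{2d},\\
\phi_{ij}(u)&=\tfrac14\big((q_{ij}(u)-x_{ij})a_{ij},\ q_{ij}(u)^2-x_{ij}^2-\tfrac14\big)\in\R^{2d+1}.
\end{align*}
We have $\|\phi_{ij}(u)\|_2\le1$, and $\int_0^1\phi_{ij}=0$ by \eqref{law}. For each pair $(j,s)\in[d]\times[\beta]$ we maintain one copy of the walk in Lemma~\ref{lem:walk}, with its own randomness.

Start from the interval $(0,1)$. For $s=1,\dots,\beta$, let $v_{ijs}$ be half the difference between the averages of $\phi_{ij}$ on the right and left halves of the current interval. Feed $v_{ijs}$ to walk $(j,s)$. Keep the right half if the walk returns $\eps_{ijs}=1$, and the left half otherwise. Finally, draw $U_{ij}$ uniformly from the last interval.

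\begin{theorem}\label{thm:on}
Fix any data with $|X_{ij}|\le\lambda_j$. Under this scheme, each vector $(\tau_{i1},\dots,\tau_{id})$ has independent triangular entries. Let $\tS_t$ and $\hS_t$ be computed from the first $t$ samples. With probability at least $1-(2nd)^{-10}$,
\[
\|\tS_t-\hS_t\|_{op}\lesssim\frac{L\sqrt{d+L}\,\|\Lambda\|_{op}\|\Lambda\|_F}t\qquad\text{for all }t\le n.
\]
\end{theorem}

\begin{proof}
Reveal the randomness one walk at a time, in lexicographic order of $(j,s)$, and reveal the final uniform draws of coordinate $j$ after walk $(j,\beta)$. All inputs of a walk are determined by what was revealed before it, so Lemma~\ref{lem:walk} applies conditionally. In particular, each $\eps_{ijs}$ is uniform given the earlier walks. Hence $U_{i1},\dots,U_{id}$ are independent and uniform.

The average of $\phi_{ij}$ on the last interval is $\sum_s\eps_{ijs}v_{ijs}$. Since $q_{ij}$ has at most two jumps, this average equals $\phi_{ij}(U_{ij})$ except with probability $2^{1-\beta}$. Outside an event of probability $\frac12(2nd)^{-10}$, we therefore have
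\[
\sum_{i\le t}\phi_{ij}(U_{ij})=\eta_{tj}:=\sum_{s\le\beta}\hat w_t^{(j,s)}\qquad\text{for all }t,j.
\]
Given the earlier coordinates, $\eta_{tj}\in\SG(\beta)$. Lemma~\ref{lem:net} with $u=CL$ and a union bound over $t$ give
\[
\big\|[\lambda_j\eta_{tj}]_{j\le d}\big\|\lesssim L\lambda_1\sqrt{d+L}.
\]
Let $x$ and $\Xi$ be the $t\times d$ matrices $(x_{ij})$ and $(\xi_{ij})$. After multiplication by $4\|\Lambda\|_F$, the first $d$ rows of $[\lambda_j\eta_{tj}]$ form $\Lambda x^\top\Xi\Lambda$, and the next $d$ rows form the strictly upper triangular part of $\Lambda\Xi^\top\Xi\Lambda$. The last row dominates, entry by entry in absolute value, the diagonal of $t(\tS_t-\hS_t)$. Off the diagonal,
\[
t(\tS_t-\hS_t)=\Lambda(x^\top\Xi+\Xi^\top x+\Xi^\top\Xi)\Lambda.
\]
Deleting the diagonal of a matrix at most doubles its norm, so the result follows.
\end{proof}

\section{A Parameter-Free Estimator with Optimal Quantization Error}\label{sec:main}
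In the preceding scheme each coordinate balances about $d$ inner products at once, which leaves an error of about $\sqrt d$ in each of them. Our main theorem removes this factor.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $k=\lfloor cn/\log^3n\rfloor$. Any data with $|X_{ij}|\le\lambda_j$ have a two-bit rounding such that
\begin{gather}
\|\tS-\hS\|_{op}\le\frac Cn\Big(\|\Lambda\|_{op}\|\Lambda\|_F+n\lambda_{k+1}^2+\log n\sum_{j>k}\lambda_j^2\Big),\label{op}\\
|\tS_{hj}-\hS_{hj}|\le\frac{\lambda_h\lambda_j}n\qquad\text{for all }h,j\le\min\{k,d\}.\label{entry}
\end{gather}
A randomized algorithm finds such a rounding in expected time polynomial in $n$ and $d$.
\end{theorem}

If $d\le k$, which holds when $n\ge C'd\log^3(2d)$, this is \eqref{head}. Since $(k+1)\lambda_{k+1}^2\le\|\Lambda\|_F^2$, in every dimension we also have
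\begin{equation}\label{free}
\|\tS-\hS\|_{op}\lesssim\frac{\|\Lambda\|_F^2\log^3n}n.
\end{equation}

\begin{proof}[A Proof Sketch for Theorem~\ref{thm:main}]
Suppose that $d\le k$. A random rotation moves the contribution of $O(n/\log n)$ samples into the others. It preserves the Gram matrix and changes no other entry by more than a third of its scale. We round the other samples by vector balancing, which leaves a residual of moderate operator norm. We then fill the freed rows with signs whose inner products cancel this residual up to its fractional part. Those signs are built one column at a time, by alternating least squares with rounding. The coordinates beyond the $k$-th are corrected only against the first $k$, which produces the tail terms in \eqref{op}. Section~\ref{sec:proof} gives the full proof.
\end{proof}

\begin{rem}[What the Encoder Uses]
Like the main estimator of \cite{CN}, Theorem~\ref{thm:main} is offline. Unlike that estimator, it processes the coordinates jointly, so it does not apply to sensors that cannot communicate. An encoder with this access could also transmit $\hS$ in a separate format. The point of the theorem is that none is needed: the output is an ordinary two-bit data set, read by the unchanged formula \eqref{est}. For the $O(n/\log n)$ freed samples we guarantee only the distortion bound of Definition~\ref{def}. In Theorem~\ref{thm:on}, by contrast, every quantized sample has the same law as under independent dithering.
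\end{rem}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:low}
In each of the following statements, the data satisfy $\max_i|X_{ij}|=\lambda_j$.
\begin{itemize}
\item[(i)] For every $\Lambda$ and $n\ge9$, there are data for which every two-bit rounding has
\[
\|\tS-\hS\|_{op}\ge\frac1{28n}\Big(\|\Lambda\|_{op}\|\Lambda\|_F+n\lambda_{n+1}^2+\sum_{j>n}\lambda_j^2\Big).
\]
There are also data for which every two-bit rounding has $|\tS_{jj}-\hS_{jj}|\ge\lambda_j^2/n$ for all $j$.
\item[(ii)] Let $\Lambda=I$ and $n\ge d\ge2$. For any encoder of the data into $2nd$ bits and any decoder $\check\Sigma$, there are data with
$\|\check\Sigma-\hS\|_{op}\gtrsim(d/n)\,2^{-32n/d}$.
\item[(iii)] For every $\Lambda$ and $n\ge2$, there is a distribution of the data with the following property. If each coordinate $(X_{ij})_{i\le n}$ is encoded separately into $2n$ bits, with shared randomness allowed, then every decoder satisfies
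\[
\E\|\check\Sigma-\hS\|_{op}^2\gtrsim\frac{\lambda_1^2}n\sum_{j\ge2}\lambda_j^2.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix C. Part (iii) is a simple variant of the converse in \cite{OP}.
\end{proof}

By (i), both bounds in \eqref{head} are optimal, including the constant $1$ in the first. By (ii), no two-bit code achieves error $O(\sqrt d/n)$ in the range $n\ge d$ unless $n\gtrsim d\log d$. By (iii), joint processing is necessary: when $\lambda_2\asymp\lambda_1$, separate encoding loses a factor $\sqrt n$ against \eqref{head}.

\subsection{Statistical Consequences}
\begin{cor}\label{cor}
Let $X_1,\dots,X_n$ be i.i.d.\ with mean zero and covariance $\Sigma$. Let $\tS$ be given by Theorem~\ref{thm:main} with $\lambda_j=\max_i|X_{ij}|$.
\begin{itemize}
\item[(i)] Suppose that $\|X_{1j}\|_{\psi_2}\le K\sqrt{\Sigma_{jj}}$ for all $j$. For $u\ge0$, with probability at least $1-2e^{-u}$,
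\[
\|\tS-\hS\|_{op}\lesssim\frac{K^2(\log n+u)}n\cdot
\begin{cases}\sqrt{\|\Sigma\|_\infty\tr(\Sigma)}&\text{if }d\le k,\\ \tr(\Sigma)\log^3n&\text{for every }d.\end{cases}
\]
\item[(ii)] For Gaussian samples,
\[
\bigg|\frac{\E\|\tS-\Sigma\|_{op}}{\E\|\hS-\Sigma\|_{op}}-1\bigg|\lesssim
\begin{cases}n^{-1/2}\log n&\text{if }d\le k,\\ \sqrt{r(\Sigma)/n}\,\log^4n&\text{for every }d.\end{cases}
\]
\item[(iii)] For a fixed law with finite fourth moments, $\sqrt n(\tS-\hS)\to0$ almost surely. Hence $\sqrt n(f(\tS)-f(\Sigma))$ and $\sqrt n(f(\hS)-f(\Sigma))$ have the same limit law for every $f$ differentiable at $\Sigma$.
\end{itemize}
\end{cor}
\begin{proof}
In this proof the coordinates keep their original labels. We have $\E\exp(\lambda_j^2/(K^2\Sigma_{jj}))\le2n$. By convexity, $\E\exp(\|\Lambda\|_F^2/(K^2\tr\Sigma))\le2n$. Markov's inequality and a union bound show that, with probability at least $1-2e^{-u}$,
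\[
\|\Lambda\|_F^2\le K^2\tr(\Sigma)(\log(2n)+u),\qquad
\|\Lambda\|_{op}^2\le K^2\|\Sigma\|_\infty(\log(2nd)+u).
\]
Substituting into \eqref{op} and \eqref{free} proves (i). For (ii), integrate (i) and divide by \eqref{KL}. For (iii), finite fourth moments imply $\max_{i\le n}\|X_i\|_2^2=o(\sqrt n)$ almost surely. Now apply \eqref{entry} and the delta method.
\end{proof}

Part (iii) covers least squares coefficients and precision matrices when $\Sigma$ is invertible, as well as simple eigenvalues and their eigenprojections. None of these loses asymptotic efficiency. When $r(\Sigma)$ is within a polylogarithmic factor of $n$, the bound of Theorem~\ref{thm:CN} can be smaller than ours. The encoder can then compute both roundings and keep the one closer to $\hS$.

\section{The Proof of Main Theorem}\label{sec:proof}
We need three rounding lemmas. The first is the Gram--Schmidt walk.

\begin{lem}[{\cite[Thm.~1.3]{BDGL}}]\label{lem:GS}
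Given $y\in[-1,1]^N$ and vectors $v_1,\dots,v_N$ of norm at most one, a randomized polynomial-time algorithm returns $s\in\{\pm1\}^N$ with $\sum_i(s_i-y_i)v_i\in\SG(\sqrt{40})$.
\end{lem}

\begin{lem}\label{lem:three}
Given $y\in[-\frac13,\frac43]^N$ and vectors $v_1,\dots,v_N$ of norm at most one, a randomized polynomial-time algorithm returns $q\in\{-\frac12,\frac12,\frac32\}^N$ with
\[
\Big\|\sum_i(q_i-y_i)v_i\Big\|_{\psi_2}\le C\qquad\text{and, always,}\qquad\Big|\|q\|_2^2-\|y\|_2^2-\frac N4\Big|\le1.
\]
\end{lem}

\begin{lem}[see \cite{Sri,HO}]\label{lem:pip}
Given $\pi\in[0,1]^N$ with integer sum, a randomized polynomial-time algorithm returns $o\in\{0,1\}^N$ with the same sum and $o-\pi\in\SG(1/\sqrt2)$.
\end{lem}

Lemmas~\ref{lem:three} and~\ref{lem:pip} are proved in Appendix B.

\begin{proof}[The proof of Theorem~\ref{thm:main}]
Throughout the proof, $X\in[-1,1]^{n\times d}$ denotes the data matrix with column $j$ divided by $\lambda_j$, and $\dot X$ is normalized in the same way. Then
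\[
n(\tS-\hS)=\Lambda\Delta\Lambda,\qquad\Delta:=\dot X^\top\dot X-X^\top X-\tfrac n4I.
\]
Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $X_{ij}$, with $\sigma_{ij}=1$ at zero. All three values in $\sigma_{ij}\{-\frac12,\frac12,\frac32\}$ are allowed by Definition~\ref{def}. In particular, both $\frac12$ and $-\frac12$ are always allowed. Every rounding satisfies
\begin{equation}\label{triv}
\|\Delta\|_\infty\le4n.
\end{equation}

Set
\[
\ell=2\lceil C_0\log n\rceil,\qquad k=\lfloor n/\ell^3\rfloor,\qquad m=2k\ell^2,\qquad n'=n-2m.
\]
The constants in Steps 1--3 do not depend on $C_0$, and we choose $C_0$ large in terms of them. It suffices to prove the theorem for this $k$, since the statement weakens when $k$ decreases. We may assume that $n$ exceeds a constant depending on $C_0$. Indeed, for smaller $n$ a small $c$ makes $\lfloor cn/\log^3n\rfloor=0$, and \eqref{op} follows from \eqref{triv}. Thus
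\begin{equation}\label{par}
k\ge\ell,\qquad\sqrt n\le n/\ell\le m\le2n/\ell,\qquad\sqrt{nk}\le m/\sqrt\ell.
\end{equation}

Call the columns in $\cH=[k]$ \emph{heavy} and the others \emph{light}, and put $T=\sum_{j>k}\lambda_j^2$. If $d\le k$, pad $X$ to $k$ columns with zero columns of weight $\lambda_j=0$, and ignore everything that concerns light columns. The algorithm may \emph{discard} a few light columns, which are handled in Step 4. We write $\cL$ for the light columns not yet discarded. All norm bounds below pass to submatrices, so they survive later discards.

\subsubsection*{Step 1: Freeing $2m$ Rows}
Let $X'$ consist of the first $n'$ rows of $X$, and $X''$ of the last $2m$ rows. Let $V\subset\R^{n'}$ be the orthogonal complement of the heavy columns of $X'$ and the top $\lfloor n/4\rfloor$ left singular vectors of $X'_\cL\Lambda_\cL$. Let $P$ be the orthogonal projection onto $V$. Then $\dim V\ge n/2$. Since $\|X'_\cL\Lambda_\cL\|_F^2\le nT$,
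\begin{equation}\label{PX}
PX'_\cH=0,\qquad\|PX'_\cL\Lambda_\cL\|^2\le4T.
\end{equation}
Let the columns of $W\in\R^{n'\times2m}$ be a uniformly random orthonormal system in $V$. Put $\alpha=2m/\dim V\le\frac12$ and
\[
Y=(I-P)X'+\frac{P-WW^\top}{1-\alpha}X'+WX''
=X'+WX''-\frac{WW^\top-\alpha P}{1-\alpha}X'.
\]
The three terms in the first expression have mutually orthogonal ranges. Hence
\[
Y^\top Y-X^\top X=(PX')^\top\Big(\frac{P-WW^\top}{(1-\alpha)^2}-P\Big)PX'.
\]
The middle matrix has norm at most $3$. By \eqref{PX},
\begin{equation}\label{s1}
Y^\top Y-X^\top X\text{ vanishes outside }\cL\times\cL,\qquad\|\Lambda(Y^\top Y-X^\top X)\Lambda\|\le12T.
\end{equation}

We next bound $Y_{ij}-X_{ij}$. Column $j$ of $WX''$ is uniform on a sphere in $V$ of radius at most $\sqrt{2m}$. Its $i$-th entry exceeds $\frac16$ in absolute value with probability at most $2e^{-cn/m}$ \cite[Thm.~3.4.6]{V}. For fixed $v\in V$ and $0<\eps\le1$, the random projection inequality \cite[Lem.~5.3.2]{V} gives
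\[
\mathbb P\big(|v^\top(WW^\top-\alpha P)v|>\eps\alpha\|v\|_2^2\big)\le2e^{-c\eps^2m}.
\]
Take $\eps=1/(12\alpha\sqrt n)$. By \eqref{par}, $\eps\le1$ and $\eps^2m\gtrsim n/m\gtrsim\ell$. Polarize with the unit vectors along $Pe_i$ and $PX'e_j$. This bounds the $(i,j)$ entry of $(WW^\top-\alpha P)X'$ by $\eps\alpha\sqrt n=\frac1{12}$, except with probability $4e^{-c\ell}$. Altogether,
\[
\mathbb P\big(|Y_{ij}-X_{ij}|>\tfrac13\big)\le6e^{-c\ell}.
\]
Each column contains such an entry with probability at most $n^{-10}$. We abort if a heavy column does, and discard any light column that does. From now on we condition on $W$, and $\sigma_{ij}Y_{ij}\in[-\frac13,\frac43]$.

\subsubsection*{Step 2: Rounding the First $n'$ Rows}
\noindent{\it 2.1) The residual}

Apply Lemma~\ref{lem:three} independently to each column $j$, with $y_i=\sigma_{ij}Y_{ij}$ and
\[
v_i=\tfrac13\sigma_{ij}\big(e_i,\ k^{-1/2}Y_\cH^\top e_i,\ T^{-1/2}\Lambda_\cL Y_\cL^\top e_i\big).
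\]
The device of appending $e_i$ comes from \cite{HSSZ}. Multiply the $i$-th output by $\sigma_{ij}$. This gives a matrix $Q=Y+\Xi$ with allowed entries. Its residual
\[
R=Q^\top Q-Y^\top Y-\tfrac{n'}4I=Y^\top\Xi+\Xi^\top Y+\Xi^\top\Xi-\tfrac{n'}4I
\]
satisfies $|R_{jj}|\le1$. Let $\xi_j$ be column $j$ of $\Xi$. The vectors
\[
\eta_j=\big(\xi_j,\ k^{-1/2}Y_\cH^\top\xi_j,\ T^{-1/2}\Lambda_\cL Y_\cL^\top\xi_j\big)
\]
are independent, satisfy $\|\eta_j\|_{\psi_2}\le C$, and lie in a fixed space of dimension $n'$. In this step we use Lemma~\ref{lem:net} with $u=k$, so each use fails with probability at most $e^{-k}\le e^{-\ell}$. First,
\begin{equation}\label{eta}
\|[\eta_j]_{j\in\cH}\|\lesssim\sqrt n,\qquad
\|[\lambda_j\eta_j]_{j\in\cL}\|\lesssim\sqrt T+\sqrt n\,\lambda_{k+1}.
\end{equation}
Next consider the vector $(\langle\xi_h,\xi_j\rangle)_{h\le\min\{j-1,k\}}$, padded with zeros to lie in $\R^k$. Replace it by zero if $[\xi_h]_{h\le\min\{j-1,k\}}$ violates the bound $C\sqrt n$ from \eqref{eta}. Given the earlier columns, it then has $\psi_2$ norm $O(\sqrt n)$. By Lemma~\ref{lem:net}, the strictly upper triangular part of $\Xi_\cH^\top\Xi_\cH$ has norm $O(\sqrt{nk})$, and
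\[
\|\Xi_\cH^\top\Xi_\cL\Lambda_\cL\|\lesssim\sqrt n\,(\sqrt T+\sqrt k\,\lambda_{k+1}).
\]
All blocks of $Y^\top\Xi$, as well as $\Xi_\cL\Lambda_\cL$, are controlled by \eqref{eta}. Consequently,
\begin{equation}\label{R}
\|R_{\cH\cH}\|\lesssim\sqrt{nk},\qquad
\|R_{\cH\cL}\Lambda_\cL\|^2\lesssim n(T+k\lambda_{k+1}^2),\qquad
\|\Lambda_\cL R_{\cL\cL}\Lambda_\cL\|\lesssim T+n\lambda_{k+1}^2.
\end{equation}
We abort if \eqref{eta} or \eqref{R} fails.

For a light column $j$, we have $R_{\cH j}=(Y_\cH+\Xi_\cH)^\top\xi_j+\Xi_\cH^\top Ye_j$. Given heavy columns satisfying \eqref{eta}, the first term is a vector in $\R^k$ with $\psi_2$ norm $O(\sqrt n)$. The second term has $k$ independent entries with $\psi_2$ norm $O(\sqrt n)$. By Lemma~\ref{lem:net}, with $D=k$ and $D=1$ respectively, both terms have length $O(\sqrt{nk})$ except with probability $2e^{-\ell}$. We discard $j$ if this fails.

\medskip\noindent{\it 2.2) Integer targets}

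Split $[m]$ into consecutive blocks $B_1,\dots,B_{2k}$, each of even size $\ell^2$. For $j<k$, let $\omega_j\in\R^m$ have independent uniform signs on $B_{k+j+1},\dots,B_{2k}$ and zeros elsewhere. For $j\ge k$, let $\omega_j=0$. Put $\Omega=[\omega_j]$. The argument used for $\Xi_\cH$ shows that the off-diagonal part of $\Omega^\top\Omega$ has norm $O(\sqrt{nk})$, except with probability $2e^{-\ell}$. We abort otherwise.

For $h\le k$ and $j>h$, round $-R_{hj}-\frac12\langle\omega_h,\omega_j\rangle$ to an adjacent integer, independently and without bias. Call the result $E_{hj}/2$. Then $E_{hj}$ is even, and the errors
\begin{equation}\label{delta}
\delta_{hj}=R_{hj}+\tfrac12\langle\omega_h,\omega_j\rangle+\tfrac12E_{hj}
\end{equation}
are conditionally independent, centered and bounded by one. Let $\delta$ be the matrix with these entries and zeros elsewhere. For a matrix with independent centered entries bounded by one, the sub-Gaussian Chevet inequality \cite[Thm.~8.7.1]{V} gives
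\begin{equation}\label{chev}
\E\|\Lambda\delta\Lambda\|\lesssim\|\Lambda\|_{op}\|\Lambda\|_F.
\end{equation}

Let $E_{\cH\cH}$ be the symmetric matrix with zero diagonal and entries $E_{hj}$. Put $g_j=(E_{hj})_{h\le\min\{j-1,k\}}$. The bounds above, $|\delta_{hj}|\le1$ and \eqref{par} give, for all remaining columns $j$,
\begin{equation}\label{E}
\|E_{\cH\cH}\|\lesssim\frac m{\sqrt\ell},\qquad\|g_j\|_2\lesssim\frac m{\sqrt\ell},\qquad
\|E_{\cH\cL}\Lambda_\cL\|^2\lesssim n(T+k\lambda_{k+1}^2).
\end{equation}

\subsubsection*{Step 3: Sign Vectors with Prescribed Inner Products}
Condition on Steps 1 and 2. We seek vectors $z_j\in\R^m$ such that
\begin{equation}\label{goal}
\begin{gathered}
z_j\text{ is }\pm1\text{ on }B_1,\dots,B_{k+\min\{j,k\}}\text{ and zero elsewhere},\\
\langle z_h,z_j\rangle=E_{hj}\qquad\text{for }h\le k,\ h<j.
\end{gathered}
\end{equation}
We round one block at a time and compensate on the later blocks by least squares, as in Klein's lattice algorithm \cite{Kl} and in \cite{GPTQ}. Because the supports are nested, at most one constraint expires in each block. Lemma~\ref{lem:pip} lets us meet that constraint exactly.

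\medskip\noindent{\it 3.1) Building one column}

Fix $j$ and put $p=\min\{j-1,k\}$. Suppose that the columns of $A=[z_1,\dots,z_p]$ satisfy \eqref{goal}. For $b\ge1$, define
\[
J_b=\{h\le p:k+h\ge b\},\qquad s_{bh}=\ell^2(k+h-b+1),\qquad S_b=\diag(s_{bh})_{h\in J_b}.
\]
Obtain $A_b$ from $A$ by keeping the columns in $J_b$ and setting the rows in $B_1,\dots,B_{b-1}$ to zero. Its column $h$ has $s_{bh}$ nonzero entries. If $h$ is the $t$-th element of $J_b$, then
\begin{equation}\label{s}
s_{bh}\ge\ell^2t.
\end{equation}
Assume for now that
\begin{equation}\label{reg}
\tfrac1{40}S_b\preceq A_b^\top A_b\preceq15S_b\qquad\text{for all }b.
\end{equation}
Expressions involving a matrix without columns are read as zero.

Let $\mathcal E_b$ be the space of vectors supported on $B_b$. If $b=k+h$ with $1\le h\le p$, we also require these vectors to be orthogonal to $z_h$. For $\eps\in\mathcal E_b$, put
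\[
F_b\eps=A_{b+1}(A_{b+1}^\top A_{b+1})^{-1}\big(\langle z_h,\eps\rangle\big)_{h\in J_{b+1}},\qquad\Gamma_b\eps=\eps-F_b\eps.
\]
Then $A^\top\Gamma_b\eps=0$. For $h\in J_{b+1}$ this follows from the definition of $F_b$. For the other $h$, both $\eps$ and $F_b\eps$ are orthogonal to $z_h$.

Start from $u=\bar z_j:=A(A^\top A)^{-1}g_j$. For $b=1,\dots,k+\min\{j,k\}$, do the following.
\begin{itemize}
\item If $|u_i|>1$ for some $i\in B_b$, declare an \emph{overload} and stop. Set $\eps_{b'}=0$ for all $b'\ge b$.
\item Otherwise, round the entries of $u$ on $B_b$ to $\pm1$, with an error $\eps_b\in\mathcal E_b$ that is conditionally in $\SG(\sqrt2)$. Replace $u$ by $u+\Gamma_b\eps_b$.
\end{itemize}
The identity $A^\top u=g_j$ holds throughout, and rounded entries never change again.

We check that the required rounding exists. If $b$ is not of the form $k+h$ with $1\le h\le p$, use independent unbiased rounding. If $b=k+h$, then $\sum_{i\in B_b}(z_h)_iu_i$ equals $E_{hj}$ minus a sum of an even number of signs, so it is an even integer. The numbers $\pi_i=\frac12(1+(z_h)_iu_i)$, $i\in B_b$, therefore have an integer sum. Apply Lemma~\ref{lem:pip} and take $(\eps_b)_i=2(z_h)_i(o_i-\pi_i)$.

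Let $z_j$ be the final value of $u$. It has the inner products in \eqref{goal}. If there was no overload, it also has the required entries.

\medskip\noindent{\it 3.2) The rounding noise does not accumulate}

Put $\nu^{(b)}=\sum_{b'<b}\Gamma_{b'}\eps_{b'}$ and $\nu_j=z_j-\bar z_j$. Since $s_{bh}\le2s_{b+1,h}$ for $h\in J_{b+1}$, \eqref{reg} gives
\[
\|F_b\eps\|_2^2\le40\sum_{h\in J_{b+1}}\frac{\langle z_h,\eps\rangle^2}{s_{b+1,h}}
\le80\|S_b^{-1/2}A_b^\top\eps\|_2^2\le1200\|\eps\|_2^2.
\]
Thus $\|\Gamma_b\|\le C$.

Moreover, the ranges of the maps $\Gamma_b$ are mutually orthogonal. Indeed, for $b'>b$, a vector in the range of $\Gamma_{b'}$ vanishes on $B_1,\dots,B_b$ and is orthogonal to the columns of $A$. It is therefore orthogonal to $\mathcal E_b$ and to the columns of $A_{b+1}$, and hence to the range of $\Gamma_b$. It follows that $\sum_b\|\Gamma_b^\top\theta\|_2^2\lesssim\|\theta\|_2^2$ for all $\theta$. Taking conditional expectations one block at a time, we obtain
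\begin{equation}\label{nu}
\nu^{(b)},\ \nu_j\in\SG(C)\qquad\text{given the earlier columns}.
\end{equation}

The entries about to be rounded have much smaller fluctuations. On the blocks $B_b,B_{b+1},\dots$, each $\Gamma_{b'}\eps_{b'}$ with $b'<b$ agrees with a linear combination of the columns of $A_b$. Let $P_b$ project onto the span of those columns. For $i\in B_b$ we then have $\nu_i^{(b)}=\langle P_be_i,\nu^{(b)}\rangle$. By \eqref{reg} and \eqref{s},
\[
\|P_be_i\|_2^2=e_i^\top A_b(A_b^\top A_b)^{-1}A_b^\top e_i
\le40\sum_{h\in J_b}\frac1{s_{bh}}\le\frac{40(1+\log k)}{\ell^2}\le\frac{40}\ell.
\]
Together with \eqref{nu}, this yields
\begin{equation}\label{over}
\mathbb P\big(|\nu_i^{(b)}|>\tfrac12\text{ for some }b\text{ and some }i\in B_b\big)\le2me^{-c\ell}.
\end{equation}
An overload requires either this event or $\|\bar z_j\|_\infty>\frac12$.

\medskip\noindent{\it 3.3) Maintaining \eqref{reg}}

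Build the heavy columns in order. After $p$ columns, let $N=[\nu_1,\dots,\nu_p]$. Obtain $N_b$ from $N$ as $A_b$ was obtained from $A$, and put $\widetilde N_b=N_bS_b^{-1/2}$. Let $\Psi_b$ be the strictly upper triangular part of $\widetilde N_b^\top\widetilde N_b$. We abort after column $p$ if
\begin{equation}\label{abort}
\text{it had an overload,}\quad\text{or}\quad\|\bar z_p\|_\infty>\tfrac12,\quad\text{or}\quad\|\Psi_b\|>\tfrac1{16}\text{ for some }b.
\end{equation}
We claim that \eqref{reg} holds as long as there has been no abort.

In that case $A^\top A$ is the leading $p\times p$ block $G_p$ of the \emph{fixed} matrix
\[
G=\diag\big(\ell^2(k+h)\big)_{h\le k}+E_{\cH\cH}.
\]
By \eqref{E}, the eigenvalues of $G$ lie in $[m/4,5m/4]$. Write $G=M^\top DM$, where $M$ is unit upper triangular and $D$ is diagonal. The entries $D_{hh}=1/(G_h^{-1})_{hh}$ lie in the same interval. Hence $\|M\|,\|M^{-1}\|\le\sqrt5$.

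Each $\nu_h$ is orthogonal to $z_1,\dots,z_{h-1}$, and $\bar z_h$ lies in their span. Thus $N$ is the unnormalized Gram--Schmidt orthogonalization of $A$. By uniqueness of the factorization of $G_p$,
\begin{equation}\label{ANM}
A=NM_p,
\end{equation}
where $M_p$ is the leading block of $M$. Since $\nu_h$ vanishes outside the support of $z_h$, this gives
\[
A_bS_b^{-1/2}=\widetilde N_b\cdot S_b^{1/2}M_{J_b}S_b^{-1/2},
\]
where $M_{J_b}$ is the principal submatrix of $M$ on $J_b$.

On the support of $z_h$, the entries of $\nu_h=z_h-\bar z_h$ have absolute value in $[\frac12,\frac32]$. The diagonal of $\widetilde N_b^\top\widetilde N_b$ therefore lies in $[\frac14,\frac94]$. As $\|\Psi_b\|\le\frac1{16}$,
\begin{equation}\label{N}
\tfrac18I\preceq\widetilde N_b^\top\widetilde N_b\preceq3I.
\end{equation}
Next, $M_{J_b}$ is upper triangular and $s_{bh}$ increases with $h$. So $S_b^{1/2}M_{J_b}S_b^{-1/2}$ is the entrywise product of $M_{J_b}$ and the matrix $(\min\{s_{bh},s_{bh'}\}/\sqrt{s_{bh}s_{bh'}})_{h,h'}$. The latter is positive semidefinite with unit diagonal. Entrywise multiplication by such a matrix does not increase the operator norm \cite[Sec.~5.5]{HJ}, so the product has norm at most $\sqrt5$. The same bound holds for its inverse, because $J_b$ is an interval and so $(M_{J_b})^{-1}=(M^{-1})_{J_b}$. Combining this with \eqref{N} proves \eqref{reg}.

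\medskip\noindent{\it 3.4) The probability of failure}

Set $\nu_h=0$ for all columns after an abort. By the claim and \eqref{nu}, every $\nu_h$ is in $\SG(C)$ given the earlier columns.

Let $j$ be heavy or light, and $p=\min\{j-1,k\}$. If there is no abort before column $j$, then \eqref{ANM} gives
\[
\bar z_j=[\nu_1,\dots,\nu_p]\gamma_j,\qquad\gamma_j=M_pG_p^{-1}g_j.
\]
The vector $\gamma_j$ is fixed, and $\|\gamma_j\|_2\lesssim\ell^{-1/2}$ by \eqref{E}. Each entry of $[\nu_1,\dots,\nu_p]\gamma_j$ is thus a martingale sum in $\SG(C/\sqrt\ell)$. Hence
\begin{equation}\label{bar}
\mathbb P\big(\text{no earlier abort and }\|\bar z_j\|_\infty>\tfrac12\big)\le2me^{-c\ell}.
\end{equation}

For the last condition in \eqref{abort}, fix $b$ and form $\Psi_b$ from all $k$ heavy columns. Its $t$-th column is supported on the first $t$ coordinates. By \eqref{s}, \eqref{nu} and \eqref{N}, that column has $\psi_2$ norm $O(1/(\ell\sqrt t))$ given the earlier ones. Apply Lemma~\ref{lem:net} with $u=\ell$ to each group of columns $2^a\le t<2^{a+1}$, and add the squared norms. Except with probability $ke^{-\ell}$,
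\[
\|\Psi_b\|^2\le C\sum_{0\le a\le\log_2k}\frac{2^a+\ell}{\ell^22^a}\le\frac C\ell\le\frac1{256}.
\]
With \eqref{over} and \eqref{bar}, this shows that Step 3 aborts with probability at most $Cn^2e^{-c\ell}\le n^{-10}$.

Given the heavy columns $Z_\cH$, build the light columns independently by the procedure in 3.1. Since $\|Z_\cH G^{-1}\|^2=\|G^{-1}\|\le4/m$, \eqref{E} and Lemma~\ref{lem:net} give, except with probability $e^{-m}$,
\begin{equation}\label{Z}
\|Z_\cL\Lambda_\cL\|^2\le\frac8m\|E_{\cH\cL}\Lambda_\cL\|^2+2\|[\lambda_j\nu_j]_{j\in\cL}\|^2\lesssim\ell T+n\lambda_{k+1}^2.
\end{equation}
Finally, discard every light column that had an overload. By \eqref{over} and \eqref{bar}, this happens to a given column with probability at most $n^{-10}$.

\subsubsection*{Step 4: Combining Everything}
On the columns that were not discarded, put $Z=[z_j]$ and
\[
\dot X=\begin{bmatrix}Q\\ \frac12(Z+\Omega)\\ \frac12(Z-\Omega)\end{bmatrix}.
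\]
Fill the discarded columns with $\sigma_{ij}/2$. The supports of $z_j$ and $\omega_j$ partition $[m]$, so the last $2m$ rows have entries $\pm\frac12$. Thus $\dot X$ is a two-bit rounding. On the retained columns,
\[
\Delta=(Y^\top Y-X^\top X)+R+\tfrac12(Z^\top Z+\Omega^\top\Omega-mI).
\]
For $h\le k$, \eqref{s1}, \eqref{delta} and \eqref{goal} give $\Delta_{hh}=R_{hh}$ and $\Delta_{hj}=\delta_{hj}$ for $j>h$. All these entries have absolute value at most one, which proves \eqref{entry}.

By \eqref{chev} and Markov's inequality, with probability at least $0.99$ these entries and their transposes contribute $O(\|\Lambda\|_{op}\|\Lambda\|_F)$ to $\|\Lambda\Delta\Lambda\|$. By \eqref{s1}, \eqref{R} and \eqref{Z}, the block $\cL\times\cL$ contributes $O(\ell T+n\lambda_{k+1}^2)$.

A given light column is discarded with probability at most $3n^{-10}$. By Markov's inequality, the discarded columns satisfy $\sum\lambda_j^2\le n^{-8}T$, except with probability $3n^{-2}$. By \eqref{triv}, their rows and columns then contribute at most
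\[
8n\cdot n^{-4}\sqrt T\,\|\Lambda\|_F\le8n^{-3}(k\lambda_1^2+T)\le\lambda_1^2+T.
\]
Adding the three contributions proves \eqref{op}.

One run takes polynomial time and succeeds with probability at least $0.9$. Both \eqref{op} and \eqref{entry} can be checked directly, so we repeat until they hold.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
The error of order $n^{-1/2}$ in the two-bit estimator \eqref{est} is caused by the independence of the dithers. Once $n$ is nearly linear in $d$, the best possible quantization error is set only by the spacing of the values that the entries of $\tS$ can take. Several questions remain.

\paragraph{Logarithmic Factors:} For equal scales, the error $O(\sqrt d/n)$ requires $n\gtrsim d\log d$ and is attained for $n\gtrsim d\log^3d$. We have not closed this gap. In our proof, one logarithm comes from Step 1, one from the harmonic sum in Step 3.2, and one from excluding all overloads. The tail terms in \eqref{op} and Theorem~\ref{thm:low}(i) also differ by logarithms.

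\paragraph{Online Setting:} For $\Lambda=I$ and $d\ge2$, any rounding of $X_1=0$ has $\|\tS_1-\hS_1\|_{op}\ge(d-1)/4$. A bound of the form $\kappa/t$, valid for all $t$, therefore needs $\kappa\gtrsim d$. In this sense Theorem~\ref{thm:on} is optimal for equal scales, up to logarithms. We do not know whether the dimension-free bound \eqref{free} can be attained online.

\paragraph{Constants:} The constants in Theorem~\ref{thm:main} are large, and we make no claim about its performance at moderate sample sizes. A simpler algorithm attaining \eqref{head} would be of practical interest.

\subsection*{Appendix A: The Proofs of Lemmas~\ref{lem:net} and~\ref{lem:walk}}
\begin{proof}[The proof of Lemma~\ref{lem:net}]
We may assume that $\sigma=\|w\|_\infty=1$. For a unit vector $\theta$, Jensen's inequality bounds the conditional expectation of $\exp(w_j^2\langle\theta,\eta_j\rangle^2)$ by $2^{w_j^2}$. By iterated conditioning and Markov's inequality,
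\[
\sum_jw_j^2\langle\theta,\eta_j\rangle^2\le\|w\|_2^2+2D+u
\]
except with probability $e^{-2D-u}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^D$ points.
\end{proof}

\begin{proof}[The proof of Lemma~\ref{lem:walk}]
The law of the sign sequence is invariant under negation, so each sign is uniform. Define $\hat w_i=\hat w_{i-1}+\hat\eps_iv_i$, where $\hat w_0=0$ and $\hat\eps_i$ is the unbiased rounding of $y_i=-\langle\hat w_{i-1},v_i\rangle/\beta$ to the two adjacent odd integers. The two walks can be coupled to agree until some $|y_i|$ exceeds one. Hoeffding's lemma gives
\[
\E e^{\langle\theta,\hat w_i\rangle}\le e^{\langle\theta,v_i\rangle^2/2}\,\E e^{\langle\theta',\hat w_{i-1}\rangle},\qquad\theta'=\theta-\beta^{-1}\langle\theta,v_i\rangle v_i.
\]
Since $\beta\|\theta'\|_2^2\le\beta\|\theta\|_2^2-\langle\theta,v_i\rangle^2$, induction yields $\hat w_i\in\SG(\sqrt\beta)$. Therefore $\mathbb P(|y_i|>1)\le2e^{-\beta/2}$.
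\end{proof}

\subsection*{Appendix B: The Proofs of Lemmas~\ref{lem:three} and~\ref{lem:pip}}
\begin{proof}[The proof of Lemma~\ref{lem:three}]
Consider the law \eqref{law} with $x=y_i$. Let $\pi_i=y_i^2/2\le\frac89$ be the probability of $\frac32$, and let $\mu_i\in[-\frac12,\frac12]$ be the conditional mean of the other two values. Then $y_i=\frac32\pi_i+\mu_i(1-\pi_i)$.

We apply Lemma~\ref{lem:GS} twice, after rescaling. First round $\pi_i$ to $o_i\in\{0,1\}$, using the vectors $((\frac32-\mu_i)v_i,1)$ of norm at most $\sqrt5$. Where $o_i=1$, set $q_i=\frac32$. On the other indices, round $\mu_i$ to $q_i\in\{\pm\frac12\}$, using the vectors $v_i$. We have
\[
q_i-y_i=(o_i-\pi_i)(\tfrac32-\mu_i)+(1-o_i)(q_i-\mu_i).
\]
Hence $\sum_i(q_i-y_i)v_i$ and $\zeta=\sum_i(o_i-\pi_i)$ both have $\psi_2$ norm $O(1)$.

Now change at most $|\zeta|+\frac12$ entries of $q$, so that the number $N_+$ of entries equal to $\frac32$ is an integer nearest to $\sum_i\pi_i$. This moves $\sum_iq_iv_i$ by at most $2|\zeta|+1$, which preserves the $\psi_2$ bound. Finally, $\|q\|_2^2-\|y\|_2^2-N/4=2(N_+-\sum_i\pi_i)\in[-1,1]$.
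\end{proof}

\begin{proof}[The proof of Lemma~\ref{lem:pip}]
Since the sum is an integer, there is never exactly one fractional coordinate. While two coordinates $i,i'$ are fractional, move along $\pm(e_i-e_{i'})$ until one of them reaches $0$ or $1$. Choose the direction so that the move has mean zero. After at most $N$ moves we reach $o\in\{0,1\}^N$.

Suppose that the entries of $\theta$ are all nonnegative or all nonpositive. Then $f(\pi)=\prod_i(1+\pi_i(e^{\theta_i}-1))$ is concave along each move. By Jensen's inequality and Hoeffding's lemma,
\[
\E e^{\langle\theta,o\rangle}=\E f(o)\le f(\pi)\le e^{\langle\theta,\pi\rangle+\|\theta\|_2^2/8}.
\]
For general $\theta$, separate the positive and negative entries and use the Cauchy--Schwarz inequality. This gives $\E e^{\langle\theta,o-\pi\rangle}\le e^{\|\theta\|_2^2/4}$.
\end{proof}

\subsection*{Appendix C: The Proof of Theorem~\ref{thm:low}}
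\noindent{\it Part (i).} Take $X_1=(\lambda_1,\dots,\lambda_d)^\top$, $X_2=X_1/\sqrt8$, and $X_i=0$ for $i>2$. Fix a rounding, let $\dot X$ be the matrix with rows $\dot X_i^\top$, and put $\kappa=n\|\tS-\hS\|$.

Entry $(h,j)$ of $n(\tS-\hS)$ lies in $\lambda_h\lambda_j(\frac14\mathbb Z-\frac98)$, so its absolute value is at least $\lambda_h\lambda_j/8$. The length of the first column gives $\kappa\ge\lambda_1\|\Lambda\|_F/8$.

If $d>n$, there is a unit vector $v\in\ker\dot X$ supported on the first $n+1$ coordinates. It satisfies $v^\top(\tS-\hS)v\le-\lambda_{n+1}^2/4$, so $\kappa\ge n\lambda_{n+1}^2/4$.

Next restrict all matrices to the coordinates $j>n$, and put $T_n=\sum_{j>n}\lambda_j^2$. Then $\dot X^\top\dot X\preceq n\hS+2\kappa I$. Taking the trace against the projection onto the row space of $\dot X$, which has rank at most $n$, gives
\[
\tfrac n4T_n\le\|\dot X\|_F^2\le\tfrac98T_n+2n\kappa.
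\]
For $n\ge9$ this yields $\kappa\ge T_n/16$. Adding the three bounds proves the first claim.

For the second claim, take $X_2=0$ instead. Then $n\hS_{jj}=\lambda_j^2$, while $n\tS_{jj}\in2\lambda_j^2\mathbb Z$.

\medskip\noindent{\it Part (ii).} Choose a power of two $p\in(d/4,d/2]$ and a Hadamard matrix $H$ of order $p$. For $Y\in[-1,1]^{p\times p}$, let the data matrix consist of the rows of $[H,Y,0]$, one row of ones, and zero rows. One block of $n\hS$ is $H^\top Y+\mathbf 1\mathbf 1^\top$.

Suppose that $n\|\check\Sigma-\hS\|\le\kappa$ for all $Y$. Then the message determines $Y$ up to $\kappa/\sqrt p$ in operator norm, and hence up to $\kappa$ in Frobenius norm. So $4^{nd}$ Euclidean balls of radius $\kappa$ cover $[-1,1]^{p^2}$. Comparing volumes,
\[
2^{p^2}\le4^{nd}\big(\sqrt{2\pi e}\,\kappa/p\big)^{p^2}.
\]
Since $nd/p^2\le16n/d$, we obtain $\kappa\gtrsim d\,2^{-32n/d}$.

\medskip\noindent{\it Part (iii).} Put $N=n-1$. Let column $j$ of the data matrix be $\lambda_j(1,x_j)$, where the $x_j$ are independent and uniform on $[-1,1]^N$. Fix all randomness of the scheme. Let $\mu_j$ be the message of coordinate $j$, and put $\Theta_j=\E\operatorname{Cov}(x_j\mid\mu_j)$. The Gaussian law maximizes differential entropy $\mathrm h$ for a given covariance, so
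\[
\tfrac12\log\det(2\pi e\,\Theta_j)\ge\mathrm h(x_j\mid\mu_j)\ge(N-2n)\log2\ge-3N\log2.
\]
Hence $(\det\Theta_j)^{1/N}\ge c$. Given all messages, the columns remain independent. For independent vectors $a,b$, we have $\operatorname{Var}\langle a,b\rangle\ge\tr(\operatorname{Cov}(a)\operatorname{Cov}(b))$. The messages are also independent, so for $j\ge2$,
\[
\E\operatorname{Var}\big(\langle x_1,x_j\rangle\mid\mu_1,\dots,\mu_d\big)\ge\tr(\Theta_1\Theta_j)\ge N\det(\Theta_1\Theta_j)^{1/N}\gtrsim n.
\]
Thus $\E(\check\Sigma_{1j}-\hS_{1j})^2\gtrsim\lambda_1^2\lambda_j^2/n$. Summing over $j\ge2$ completes the proof, since the operator norm is at least the length of the first row. \qed

\end{document}
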